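# A Short Convergence Proof for Sub-sampled Cubic Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Kohler and Lucchi that cubic regularization with sub-sampled gradients and Hessians reaches an $\epsilon$-critical point in $O(\epsilon^{-3/2})$ iterations. The customary proof counts successful and unsuccessful iterations separately. We count them together, since every rejection raises the regularization parameter and thereby the decrease guaranteed by the next accepted step. The resulting proof consists of one lemma about a single iteration and one weighted sum. It keeps the algorithm and the hypotheses, and it turns a multiplicative logarithm in the bound into an additive one. We also derive both sampling conditions from one power series, and show that the local and global convergence results hold for every outcome of the sampling. No concentration inequality or earlier convergence theorem is assumed.

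## 1 Introduction

This paper concerns the minimization of a smooth, possibly non-convex finite sum

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

Cubic regularization (Nesterov & Polyak, 2006) takes its steps from a second-order model with a cubic penalty. It finds a point with $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations, and so does the adaptive version of Cartis et al. (2011a;b). Kohler & Lucchi (2017), hereafter KL, build the model from samples whose size depends on the step length. They call the method Sub-sampled Cubic Regularization (SCR).

The main result of KL is that SCR keeps the guarantees of the exact method. Its quantitative form is their Theorem 17, the $O(\epsilon^{-3/2})$ bound, which we take as the main theorem. We also prove the accompanying theorems on sampling (KL Theorems 7 and 9) and on local and global convergence (KL Theorems 13–15). Our contributions are as follows:

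- We prove the complexity bound by charging each run of rejected steps to the accepted step that ends it. No lemma comparing the numbers of successful and unsuccessful iterations is needed. For the update factor used in KL's experiments, their bound $\lceil(1+\kappa_i)(2+\kappa_j)\epsilon^{-3/2}\rceil$ improves to $\kappa_i\epsilon^{-3/2}+\kappa_j$.
- We obtain both sample sizes, with KL's constants, from one elementary computation in place of two Bernstein inequalities.
- We show that the sampling conditions always force the required accuracy, up to a factor $\sqrt n$. The asymptotic results therefore need no probability, and local quadratic convergence holds with certainty.

The complete proof of the main theorem is in Sections A.2.1 and A.2.4, which can be read without the rest of the Appendix.

## 2 Related work

**Cubic regularization.** The shortest analysis we know of cubic regularization with a ratio test is that of Birgin et al. (2017), in the concise form of Cartis et al. (2020). For exact derivatives, its first-order part uses five lemmas: Taylor remainders, model decrease, a bound on the regularization parameter, a bound on the step, and a count of unsuccessful iterations (Lemmas 2.1, 3.1–3.3 and 3.5 of the preprint). The successful iterations are then counted, and the two counts are combined.

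The one-iteration inequalities in our Lemma 8 belong to this line of work and go back to Nesterov & Polyak (2006) and Cartis et al. (2011a). We only shorten their derivation. The sampling errors enter once, through a single residual, and the termination criterion is handled within the model. The new step is the count in Lemma 9 and Theorem 13.

The closest ideas to that count are the potential functions of Blanchet et al. (2019), which also cover both kinds of iteration, and the parameter-dependent decrease used by Cartis & Scheinberg (2018). Additive logarithms are familiar for methods that lower the parameter by at most a fixed factor (Birgin et al., 2017; Fang et al., 2026). SCR may lower it to its floor in a single step, and the usual count then gives a multiplicative logarithm.

**Inexact derivatives.** Bellavia et al. (2021) carry the five-lemma scheme over to dynamically controlled Hessian errors. Wang et al. (2019) give a short analysis in which the accuracy depends on the previous step. They assume exact model minimization and a fixed, sufficiently large parameter, so no step is rejected and SCR is not covered.

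**Concentration inequalities.** KL quote the vector and operator Bernstein inequalities of Gross (2011). We apply Markov's inequality to a trace exponential, following Ahlswede & Winter (2002), and evaluate it by the classical expansion of traces into words (compare Tomczak-Jaegermann, 1974). Vectors are treated by the standard dilation (Tropp, 2012). The resulting tail bound is known, and this proof of it may be folklore.

## 3 Formulation

### 3.1 Objective function

Write $H(x)=\nabla^2f(x)$ and $H_k=H(x_k)$. Norms are Euclidean for vectors and spectral for matrices. At iteration $k$, let $g_k$ be the average of $\nabla f_i(x_k)$ over a sample $S_{g,k}$, and let $B_k$ be the average of $\nabla^2f_i(x_k)$ over a sample $S_{B,k}$. As in KL's proofs, a sample of size less than $n$ consists of independent uniform indices, while a sample of size $n$ is the whole data set. The model and its gradient are

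$$m_k(s)=f(x_k)+s^\top g_k+\tfrac12s^\top B_ks+\tfrac{\sigma_k}3\|s\|^3, \tag{2}$$

$$\nabla m_k(s)=g_k+B_ks+\sigma_k\|s\|s. \tag{3}$$

### 3.2 Algorithm

> **Algorithm 1 (SCR, from KL).** Fix $x_0$, $\gamma>1$, $0<\eta_1<\eta_2<1$ and $\sigma_0\ge\sigma_{\inf}>0$. For $k=0,1,\dots$:
>
> 1. Form $g_k$ and $B_k$, and compute a step $s_k$ satisfying A1 below.
> 2. Put $\rho_k=\dfrac{f(x_k)-f(x_k+s_k)}{f(x_k)-m_k(s_k)}$.
> 3. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
> 4. Put
> $$\sigma_{k+1}=\begin{cases}\max\{\min\{\sigma_k,\|g_k\|\},\sigma_{\inf}\}&\text{if }\rho_k>\eta_2,\\ \sigma_k&\text{if }\eta_1\le\rho_k\le\eta_2,\\ \gamma\sigma_k&\text{if }\rho_k<\eta_1.\end{cases}$$

The denominator of $\rho_k$ is positive when $s_k\ne0$, by (6) below. If $s_k=0$ we set $\rho_k=1$. Iteration $k$ is *successful* if $\rho_k\ge\eta_1$, and $\mathcal S$ denotes the set of successful iterations. The parameter $\sigma_k$ never falls below $\sigma_{\inf}$, and it grows only after unsuccessful iterations.

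### 3.3 Approximate model minimization

Our assumptions A1–A5 are those of KL, with the same numbers.

**Assumption 1 (Approximate model minimizer).**
$$s_k^\top g_k+s_k^\top B_ks_k+\sigma_k\|s_k\|^3=0,\qquad s_k^\top B_ks_k+\sigma_k\|s_k\|^3\ge0.$$

Any global minimizer of $m_k$ over a subspace satisfies A1. Stationarity along $s_k$ gives the equation, and $m_k(s_k)\le m_k(-s_k)$ then gives the inequality.

**Assumption 2 (Termination criterion).** For a fixed $\kappa_\theta\in(0,1)$,
$$\|\nabla m_k(s_k)\|\le\kappa_\theta\min\{1,\|s_k\|\}\,\|g_k\|.$$

## 4 Theoretical analysis

We first list the remaining assumptions, then show how sampling provides them, and then state the convergence results. All proofs are in the Appendix.

### 4.1 Assumptions

**Assumption 3 (Continuity).** Each $f_i$ is $C^2$, and $f_i$, $\nabla f_i$, $\nabla^2f_i$ are Lipschitz with positive constants $\kappa_f$, $\kappa_g$, $\kappa_H$ respectively.

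In particular, $g_k$ and $\nabla f(x_k)$ have norm at most $\kappa_f$, while $B_k$ and $H_k$ have norm at most $\kappa_g$.

**Assumption 4 (Hessian agreement).** $\|(B_k-H_k)s_k\|\le C\|s_k\|^2$ for a fixed $C>0$.

**Assumption 5 (Gradient agreement).** $\|g_k-\nabla f(x_k)\|\le M\|s_k\|^2$ for a fixed $M>0$.

### 4.2 Sampling Conditions

Fix $\delta\in(0,1)$ and put $\ell=\log(2d/\delta)$.

**Lemma 6 (Deviation bounds).** *Assume A3, and let $x_k$ and the sample sizes be fixed before the samples are drawn. Each of the following holds with probability at least $1-\delta$:*
$$\|g_k-\nabla f(x_k)\|\le\kappa_f\sqrt{\frac{32(\ell+1/4)}{|S_{g,k}|}},\qquad \|B_k-H_k\|\le4\kappa_g\sqrt{\frac{\ell}{|S_{B,k}|}}.$$

KL's sampling conditions, with the cap at $n$ made explicit, are

$$|S_{g,k}|\ge\min\Big\{n,\frac{32\kappa_f^2(\ell+1/4)}{M^2\|s_k\|^4}\Big\},\qquad |S_{B,k}|\ge\min\Big\{n,\frac{16\kappa_g^2\ell}{C^2\|s_k\|^2}\Big\}. \tag{4}$$

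Both minima are $n$ when $s_k=0$. Since $s_k$ depends on the samples, each condition is itself a random event. We therefore bound the probability that it holds while the corresponding agreement fails.

> **Theorem 7 (Gradient and Hessian sampling).** *Assume A3.*
>
> *(a) In the setting of Lemma 6, with probability at least $1-\delta$ the first condition in (4) implies A5 at iteration $k$. With probability at least $1-\delta$ the second implies $\|B_k-H_k\|\le C\|s_k\|$, and hence A4.*
>
> *(b) However the samples are chosen, both implications hold with certainty if $M$ and $C$ are replaced in the conclusions by $\sqrt nM$ and $\sqrt nC$.*

Part (a) is KL Theorems 7 and 9. Part (b) shows that concentration is needed only to make the constants independent of $n$.

### 4.3 Convergence Analysis

#### 4.3.1 Preliminary Results

Define

$$L=3M+\tfrac32C+\tfrac12\kappa_H,\qquad \sigma_{\sup}=\max\{\sigma_0,\gamma L\},\qquad K=M+C+\tfrac12\kappa_H+\frac{\sigma_{\sup}+\kappa_\theta\kappa_g}{1-\kappa_\theta}. \tag{5}$$

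**Lemma 8 (One iteration).** *Assume A1 and A3–A5. For every $k$ we have $\sigma_k\le\sigma_{\sup}$ and*

$$f(x_k)-m_k(s_k)=\tfrac12s_k^\top B_ks_k+\tfrac23\sigma_k\|s_k\|^3\ge\tfrac16\sigma_k\|s_k\|^3, \tag{6}$$

$$f(x_k+s_k)-m_k(s_k)\le\tfrac13(L-\sigma_k)\|s_k\|^3. \tag{7}$$

*If A2 also holds, then*

$$\|\nabla f(x_k+s_k)\|\le K\|s_k\|^2. \tag{8}$$

The customary proof now replaces $\sigma_k$ by $\sigma_{\inf}$ in (6). This discards the record of earlier rejections, which must then be counted separately. To keep that record, let $u_k\ge0$ be the number of consecutive unsuccessful iterations immediately before iteration $k$.

**Lemma 9 (Weighted sum of steps).** *Assume A1 and A3–A5, and let $f(x_k)\ge f_{\inf}$ for all $k$. Then $u_k\le\kappa_2:=\log_\gamma(\sigma_{\sup}/\sigma_{\inf})$ for all $k$, and*

$$\sum_{k\in\mathcal S}\gamma^{u_k}\|s_k\|^3\le\frac{6\,(f(x_0)-f_{\inf})}{\eta_1\sigma_{\inf}}. \tag{9}$$

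*In particular, $\mathcal S$ is infinite and $s_k\to0$ along $\mathcal S$.*

#### 4.3.2 Local convergence

> **Theorem 10 (Quadratic local convergence).** *Assume A1–A3 and (4) at every iteration. Suppose that at each unsuccessful iteration both samples are at least as large as at the preceding iteration. If $x_k\to x^*$ and $H(x^*)\succ0$, then there is $c>0$ such that*
> $$\|x_{k+1}-x^*\|\le c\,\|x_k-x^*\|^2\qquad\text{for all large }k.$$

KL Theorem 13 asserts this with high probability. Here it holds for every run that meets the hypotheses.

#### 4.3.3 Global convergence to first-order critical point

> **Theorem 11 (First-order convergence).** *Assume A1 and A3–A5, and let $f(x_k)$ be bounded below. Suppose that for each large $k$ either A2 holds or $s_k$ minimizes $m_k$ over a subspace containing $g_k$. Then $\nabla f(x_k)\to0$.*

This is KL Theorem 14, whose statement omits A2 although its proof uses it. Some such condition is necessary. For example, take $n=1$ and $f(a,b)=\sin a+\sin b$, start at the origin, and always minimize the model along the first axis. Then A1 and A3–A5 hold, but $\partial_bf=1$ at every iterate.

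#### 4.3.4 Global convergence to second-order critical point

> **Theorem 12 (Second-order convergence).** *Assume A3–A5, let $f(x_k)$ be bounded below, and let $\|B_k-H_k\|\to0$ along $\mathcal S$. Suppose that $s_k$ globally minimizes $m_k$ over the range of a matrix $Q_k$ with orthonormal columns. Then*
> $$\liminf_{k\to\infty,\ k\in\mathcal S}\lambda_{\min}(Q_k^\top H_kQ_k)\ge0.$$
> *If $Q_k$ is square for all large $k$, then every limit point $x^*$ of $(x_k)_{k\in\mathcal S}$ satisfies $\nabla f(x^*)=0$ and $H(x^*)\succeq0$.*

This is KL Theorem 15. If (4) holds at every iteration, then Theorem 7(b) and Lemma 9 supply A4, A5 and $\|B_k-H_k\|\to0$ along $\mathcal S$. In that case Theorems 11 and 12 hold for every outcome of the sampling.

#### 4.3.5 Worst-case iteration complexity

Put
$$\kappa_1=\frac{6K^{3/2}(f(x_0)-f_{\inf})}{\eta_1\sigma_{\inf}},\qquad \omega=\max_{u=0,1,\dots,\lfloor\kappa_2\rfloor}\frac{1+u}{\gamma^{u}}.$$
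We always have $\omega\le1+\kappa_2$. If $\gamma\ge2$ then $\omega=1$, because $1+u\le2^u$.

> **Theorem 13 (Main theorem).** *Assume A1–A5, and let $f(x_k)\ge f_{\inf}$ for all $k$. For every $\epsilon>0$ there is a first index $j\ge0$ with $\|\nabla f(x_{j+1})\|\le\epsilon$, and*
> $$j\le\omega\,\kappa_1\,\epsilon^{-3/2}+\kappa_2. \tag{10}$$
> *In particular, $j\le(1+\kappa_1)(1+\kappa_2)\,\epsilon^{-3/2}$ when $\epsilon\le1$.*

KL Theorem 17 states $j\le\lceil(1+\kappa_i)(2+\kappa_j)\epsilon^{-3/2}\rceil$ for $\epsilon\le1$. To compare the two, three misprints in their constants must be corrected:

- The denominator of $\kappa_j$ is printed as $\log\eta_1$, which is negative. It should be $\log\gamma$.
- Their formula for $\sigma_{\sup}$ lacks the maximum and has $\gamma_2$ for $\gamma$.
- In that formula, and in the term $\kappa_g/2$ of their constant $\kappa_s$, the proofs use $\kappa_g$ as the Lipschitz constant of the Hessian. It should be $\kappa_H$.

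The corrected constants satisfy
$$\sigma^{\rm KL}_{\sup}=\max\{\sigma_0,\tfrac32\gamma(2M+C+\kappa_H)\}\ge\sigma_{\sup},$$
$$\kappa_s^{-2}=\frac{\frac12\kappa_H+(1+\kappa_\theta\kappa_g)M+C+\sigma^{\rm KL}_{\sup}+\kappa_\theta\kappa_g}{1-\kappa_\theta}\ge K.$$
Their $\kappa_i$ and $\kappa_j$ are our $\kappa_1$ and $\kappa_2$ with these values in place of $K$ and $\sigma_{\sup}$. Hence $\kappa_1\le\kappa_i$ and $\kappa_2\le\kappa_j$, and Theorem 13 implies their bound for every $\gamma>1$. For their settings $\gamma=2$, $\sigma_0=1$ and $\sigma_{\inf}\approx10^{-16}$, it removes a factor $2+\kappa_j>50$ from the leading term.

Theorems 7 and 13 combine as follows. Conditions (4) can be enforced by redrawing with doubled sample sizes, capped at $n$, until they hold. This takes at most $1+\lceil\log_2n\rceil$ draws.

**Corollary 14 (Complexity under sampling).** *Assume A1–A3, let $f\ge f_{\inf}$ on $\mathbb R^d$, and let (4) hold at every iteration.*

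*(a) Bound (10) holds with certainty if $M$ and $C$ are replaced in (5) by $\sqrt nM$ and $\sqrt nC$.*

*(b) Suppose that each iteration draws at most $T$ fresh pairs of samples, with sizes fixed before each draw. Then (10) holds as stated with probability at least $1-2TJ\delta$, where $J$ is the least integer exceeding its right-hand side.*

## 5 Conclusion

In SCR the regularization parameter records how many steps have just been rejected. Keeping it in the telescoping sum therefore bounds all iterations at once, which shortens the complexity proof and sharpens the bound. The same sum yields the asymptotic results, and probability is needed only to remove $n$ from the constants. We have not analyzed the variant in KL's experiments, where the previous step replaces $s_k$ in (4).

## A Appendix

### A.1 Concentration Inequalities and Sampling Schemes

**Lemma 15 (Matrix tail bound).** *Let $X_1,\dots,X_N$ be independent symmetric $p\times p$ random matrices with $\mathbb EX_i=0$ and $\|X_i\|\le b$. For $t>0$,*
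$$P\Big(\Big\|\frac1N\sum_{i=1}^NX_i\Big\|>t\Big)\le2p\,\exp\Big(-\frac{Nt^2}{4b^2}\Big).$$

*Proof.* Rescale so that $b=1$. We may assume $t\le1$, since otherwise the event is empty. Put $Z=\sum_iX_i$ and $z=t/2$. As $Z$ is bounded,
$$\mathbb E\operatorname{tr}e^{zZ}=\sum_{q\ge0}\frac{z^q}{q!}\sum_{i_1,\dots,i_q}\mathbb E\operatorname{tr}(X_{i_1}\cdots X_{i_q}).$$
If some index occurs exactly once in the word $i_1\dots i_q$, the expectation vanishes by independence. Otherwise it is at most $p$. There are $q!/(q_1!\cdots q_N!)$ words in which each index $i$ occurs $q_i$ times. Hence
$$\mathbb E\operatorname{tr}e^{zZ}\le p\Big(\sum_{q\ne1}\frac{z^q}{q!}\Big)^N\le p\,(1+z^2)^N\le p\,e^{Nz^2}.$$
Since $e^{z\lambda_{\max}(Z)}\le\operatorname{tr}e^{zZ}$, Markov's inequality gives
$$P(\lambda_{\max}(Z)>Nt)\le p\,e^{Nz^2-Nzt}=p\,e^{-Nt^2/4}.$$
The same bound applies to $-Z$. $\square$

***Proof of Lemma 6.*** A full sample has no error, so let the sample size be less than $n$. For the Hessian, apply Lemma 15 to the sampled matrices $\nabla^2f_i(x_k)-H_k$, with $p=d$ and $b=2\kappa_g$. The stated bound fails with probability at most $2de^{-\ell}=\delta$.

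For the gradient, the linear map $v\mapsto\begin{pmatrix}0&v^\top\\v&0\end{pmatrix}$ preserves norms. Apply Lemma 15 to the images of the sampled vectors $\nabla f_i(x_k)-\nabla f(x_k)$, with $p=d+1$ and $b=2\kappa_f$. The stated bound fails with probability at most $2(d+1)e^{-2\ell}=(d+1)\delta^2/(2d^2)\le\delta$. $\square$

***Proof of Theorem 7.*** Again we need only consider a sample of size less than $n$. Its size is then at least the corresponding fraction in (4).

(a) Inserting these fractions into Lemma 6 gives the bounds $M\|s_k\|^2$ and $C\|s_k\|$.

(b) The fraction is less than $n$. Since $\ell>\log2$, both $32(\ell+1/4)$ and $16\ell$ exceed $4$. For the two samples this gives, respectively,
$$\|g_k-\nabla f(x_k)\|\le2\kappa_f\le\sqrt nM\|s_k\|^2,\qquad\|B_k-H_k\|\le2\kappa_g\le\sqrt nC\|s_k\|.\qquad\square$$

### A.2 Convergence Analysis

#### A.2.1 Preliminary results

***Proof of Lemma 8.*** Drop the index $k$ and put $r=\|s\|$. Substituting A1 into (2) gives (6).

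For $t\in[0,1]$, consider the residual
$$e(t):=\nabla f(x+ts)-g-tBs=(\nabla f(x)-g)+t\,(H(x)-B)s+\int_0^t\big(H(x+\tau s)-H(x)\big)s\,d\tau.$$
By A3–A5, $\|e(t)\|\le(M+Ct+\frac12\kappa_Ht^2)\,r^2$. Integration gives (7):
$$f(x+s)-m(s)=\int_0^1s^\top e(t)\,dt-\tfrac13\sigma r^3\le\tfrac13(L-\sigma)r^3.$$
Thus $\sigma\ge L$ forces $\rho\ge1$. The parameter can therefore grow only from a value below $L$, and by the factor $\gamma$, so it never exceeds $\sigma_{\sup}$.

Finally, put $v=g+Bs$, so that $\|g\|\le\|v\|+\kappa_gr$. By (3) and A2,
$$\|v\|\le\sigma r^2+\kappa_\theta\min\{1,r\}\,(\|v\|+\kappa_gr)\le\kappa_\theta\|v\|+(\sigma_{\sup}+\kappa_\theta\kappa_g)\,r^2.$$
Solving for $\|v\|$ and using $\nabla f(x+s)=v+e(1)$ gives (8). $\square$

***Proof of Lemma 9.*** The parameter was multiplied by $\gamma$ in each of the $u_k$ iterations before $k$. Hence $\gamma^{u_k}\sigma_{\inf}\le\sigma_k\le\sigma_{\sup}$, which gives $u_k\le\kappa_2$. For $k\in\mathcal S$, the acceptance test and (6) give
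$$f(x_k)-f(x_{k+1})\ge\tfrac16\eta_1\sigma_{\inf}\,\gamma^{u_k}\|s_k\|^3.$$
The other iterations leave $f(x_k)$ unchanged, so summing proves (9). $\square$

#### A.2.2 Local convergence

***Proof of Theorem 10.*** The sequence $f(x_k)$ converges, so it is bounded below. By Theorem 7(b), Lemmas 8 and 9 apply with $\sqrt nM$ and $\sqrt nC$ in (5). Thus $s_k\to0$ along the infinite set $\mathcal S$, and (8) gives $\nabla f(x^*)=0$.

By (4), all late successful iterations use the whole data set. The sample sizes do not drop at unsuccessful iterations, so $g_k=\nabla f(x_k)$ and $B_k=H_k$ for all large $k$.

Choose $\lambda>0$ and a ball around $x^*$ on which $H\succeq\lambda I$. On this ball,
$$\lambda\|x-x^*\|\le\|\nabla f(x)\|\le\kappa_g\|x-x^*\|.$$
For large $k$, A1 gives $\lambda\|s_k\|^2\le s_k^\top B_ks_k\le-s_k^\top g_k$, and therefore
$$\|s_k\|\le(\kappa_g/\lambda)\,\|x_k-x^*\|\to0.$$
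By (6), the model decrease is at least $\frac12\lambda\|s_k\|^2$. Together with (7), this gives $1-\rho_k\le2L\|s_k\|/(3\lambda)\to0$. So all late iterations are successful, and (8) yields
$$\lambda\|x_{k+1}-x^*\|\le\|\nabla f(x_{k+1})\|\le K\|s_k\|^2\le K(\kappa_g/\lambda)^2\|x_k-x^*\|^2.\qquad\square$$

#### A.2.3 First- and second-order global convergence

***Proof of Theorem 11.*** In both cases $g_k^\top\nabla m_k(s_k)\le\kappa_\theta\|g_k\|^2$, the left-hand side being zero in the subspace case. Inserting (3) gives
$$(1-\kappa_\theta)\|g_k\|\le\kappa_g\|s_k\|+\sigma_{\sup}\|s_k\|^2.$$
By Lemma 9 and A5, $\nabla f(x_k)\to0$ along $\mathcal S$. Every $x_k$ equals $x_{k'}$, where $k'$ is the first successful index with $k'\ge k$. The limit therefore holds along the whole sequence. $\square$

***Proof of Theorem 12.*** The function $\frac13\|s\|^3$ is $C^2$, and its Hessian is at most $2\|s\|I$. The second-order necessary condition on the subspace thus gives
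$$0\preceq Q_k^\top\nabla^2m_k(s_k)Q_k\preceq Q_k^\top H_kQ_k+\big(\|B_k-H_k\|+2\sigma_{\sup}\|s_k\|\big)I.$$
The last term tends to zero along $\mathcal S$, by hypothesis and Lemma 9. This proves the first claim. If $Q_k$ is square for all large $k$, then $H(x^*)\succeq0$ by continuity. The subspace then contains $g_k$, so $\nabla f(x^*)=0$ by Theorem 11. $\square$

#### A.2.4 Worst-case iteration complexity

***Proof of Theorem 13.*** It suffices to prove (10) for every $j\ge0$ such that the gradients at $x_1,\dots,x_j$ all have norm greater than $\epsilon$. For such a $j$, (8) gives $(K/\epsilon)^{3/2}\|s_k\|^3\ge1$ at every successful $k<j$.

Cut the list $0,\dots,j-1$ after each successful iteration. The block ending at $k\in\mathcal S$ has length $1+u_k\le\omega\gamma^{u_k}$, and $u_j$ iterations are left over. By Lemma 9,
$$j=u_j+\sum_{k\in\mathcal S,\,k<j}(1+u_k)\le\kappa_2+\omega\Big(\frac K\epsilon\Big)^{3/2}\sum_{k\in\mathcal S,\,k<j}\gamma^{u_k}\|s_k\|^3\le\kappa_2+\omega\kappa_1\epsilon^{-3/2}.\qquad\square$$

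***Proof of Corollary 14.*** Part (a) follows from Theorems 7(b) and 13.

For (b), apply Theorem 7(a) to each draw, conditionally on the past. By a union bound, A4 and A5 hold at iterations $0,\dots,J-1$ with probability at least $1-2TJ\delta$. For a given $j$, the proof of Theorem 13 uses A4 and A5 only at iterations $k<j$, including in the bounds on $u_j$ and on the partial sum of (9). On this event that proof excludes $j=J$. Hence one of $x_1,\dots,x_J$ has gradient norm at most $\epsilon$, which gives (10). $\square$
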